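# The Size of Fixpoint-Free Optimal Hypotheses in Signature-Based Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In signature-based abduction, a hypothesis is optimal if it covers every $\mathcal{ALC}$ knowledge base over the signature that explains the observation. Koopmann, Del-Pinto, Tourret and Schmidt conjectured that optimal hypotheses without fixpoints behave like uniform interpolants and can be of triple-exponential size. They also proposed to move on to more expressive inputs. We prove matching triple-exponential upper and lower bounds for $\mathcal{ALC}$ problems that have a consistent $\mathcal{ALC}$ explanation and a fixpoint-free optimal hypothesis. We then show that no computable bound remains if the background knowledge may use role inclusions, an inverse role or a nominal, with the definition of optimality unchanged. The existence of a fixpoint-free optimal hypothesis also becomes undecidable. This holds for fixed background knowledge, and for problems that always have an optimal hypothesis of linear size with fixpoints.

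## 1 Introduction

Abduction asks for assumptions under which an observation follows from background knowledge. In description logics (DLs), it supports diagnosis and the repair of missing entailments. In its *signature-based* form, the assumptions must be phrased in a given vocabulary $\Sigma$. Koopmann et al. (2020) study this problem for $\mathcal{ALC}$ knowledge bases (KBs). They ask for an *optimal* hypothesis, which explains the observation and follows from every explanation in $\mathcal{ALC}$.

For example, take the background knowledge
$$\mathsf{Broken}\sqsubseteq\mathsf{Down},\qquad \mathsf{Down}\sqsubseteq\forall\mathsf{feeds}.\mathsf{Down},$$
the observation $\mathsf{Down}(a)$ and $\Sigma=\{\mathsf{Broken},\mathsf{feeds}\}$. Any chain from a broken component to $a$ is an explanation, and an optimal hypothesis is
$$\big(\mu X.(\mathsf{Broken}\sqcup\exists\mathsf{feeds}^-.X)\big)(a).$$
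Fixpoints are hard to read, and standard reasoners do not accept them. Sometimes they can be avoided. If we also know $\top\sqsubseteq\forall\mathsf{feeds}.\forall\mathsf{feeds}.\bot$, then $(\mathsf{Broken}\sqcup\exists\mathsf{feeds}^-.\mathsf{Broken})(a)$ is optimal. This paper is about the cost of avoiding fixpoints.

Uniform interpolants of $\mathcal{ALC}$ TBoxes, when they exist, have triple-exponential size in the worst case (Lutz and Wolter 2011). Koopmann et al. (2020) conjecture the same for fixpoint-free optimal hypotheses, and name inputs with inverse roles and nominals as the next step.

The closest result is by Koopmann (2021), who proves tight triple-exponential bounds for hypotheses that are $\mathcal{ALC}$ ABoxes and need not be optimal. That upper bound concerns a single explanation, whereas an optimal hypothesis must cover all of them. That lower bound does not concern hypotheses with concept inclusions, inverse roles and nominals.

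With nominals, Jung, Kołodziejski and Wolter (2026) show that the existence of uniform interpolants is undecidable. Our undecidability result is about removing fixpoints from a solution that is known to exist, and it also holds without nominals.

Our proofs build on several earlier ideas. The upper bound uses the connection between DL entailment and constraint satisfaction (Bienvenu et al. 2014). It also adapts an argument about two distant edges of a minimal obstruction, in the style of Larose, Loten and Tardif (2007). The lower bound for $\mathcal{ALC}$ uses a long counter, as do Ghilardi, Lutz and Wolter (2006). The result beyond $\mathcal{ALC}$ takes the problem of filling a triangle from distributed computing (Herlihy and Rajsbaum 1997; Gafni and Koutsoupias 1999). It exploits a gap between the interpretations that a hypothesis must accept and those that it must reject. Such gaps also lead to undecidable questions in promise constraint satisfaction (Larrauri 2025).

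In summary, we make the following contributions.

1. If an $\mathcal{ALC}$ problem has a consistent $\mathcal{ALC}$ explanation and a fixpoint-free optimal hypothesis, then it has such a hypothesis of triple-exponential size (Theorem 1).
2. This bound is tight (Theorem 2).
3. For background knowledge in $\mathcal{ALCH}$, $\mathcal{ALCI}$ or $\mathcal{ALCO}$, there is no computable bound, even if hypotheses may be arbitrary first-order sentences, and existence is undecidable (Theorem 3). Optimality here still refers to explanations in $\mathcal{ALC}$. For $\mathcal{ALCH}$, it may equally refer to explanations in $\mathcal{ALCH}$.

## 2 Description Logic Knowledge Bases

$\mathcal{ALC}$ concepts are built from $\top$, $\bot$ and concept names using $\neg$, $\sqcap$, $\sqcup$ and $\exists r.C$. The concept $\forall r.C$ abbreviates $\neg\exists r.\neg C$. A KB is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and assertions $C(a)$ and $r(a,b)$.

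The letters $\mathcal O$, $\mathcal I$, $\mathcal H$ and $\mu$ add nominals $\{a\}$, inverse roles $r^-$, role inclusions $r\sqsubseteq s$ and least fixpoints, respectively. The universal role $\triangledown$ is used only in intermediate constructions. The semantics is the usual one, without the unique name assumption. The size $|E|$ of an expression $E$ is its number of symbols.

A *signature* $\Sigma$ is a finite set of concept and role names. The *$\Sigma$-reduct* of an interpretation keeps the names in $\Sigma$ and all individual names. A *$\Sigma$-edge* is an $r$-edge with $r\in\Sigma$.

We use the invariance of concepts under the appropriate bisimulations, first-order compactness and $\omega$-saturated models. We also use three classical results.

- **Finite models** (Mortimer 1975). Every satisfiable sentence of two-variable logic with equality has a finite model. This covers Boolean combinations of $\mathcal{ALCOI}$ axioms.
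- **Hanf's theorem** (see Ebbinghaus and Flum 1999, Section 2.4). Take two finite relational structures in which all balls of radius $3^q$ have fewer than $b$ elements. Suppose every isomorphism type of pointed balls of radius at most $3^q$ occurs equally often in both, or more than $qb$ times in both. Then the structures satisfy the same sentences of quantifier rank at most $q$.
- **The word problem** (Novikov 1955; Boone 1959). Some finitely presented group has an undecidable word problem.

## 3 Signature-Based Abduction

We use the conditions of Koopmann et al. (2020).

**Definition 1.** An *abduction problem* $\langle\mathcal K,\Psi,\Sigma\rangle$ consists of a KB $\mathcal K$, an $\mathcal{ALC}$ KB $\Psi$ and a signature $\Sigma$. A sentence $\mathcal H$ is an *optimal hypothesis* if

- **A1** $\mathcal K\wedge\mathcal H\not\models\bot$,
- **A2** $\mathcal K\wedge\mathcal H\models\Psi$,
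- **A3** all concept and role names of $\mathcal H$ are in $\Sigma$, and
- **A4** $\mathcal K\wedge\mathcal H'\models\mathcal H$ for every $\mathcal{ALC}$ KB $\mathcal H'$ that satisfies A2 and A3.

It is *fixpoint-free* if it is a disjunction of $\mathcal{ALCOI}$ KBs.

We call the KBs $\mathcal H'$ in A4 *explanations*. They may contain CIs and arbitrary individual names. A problem is *proper* if some explanation is consistent with $\mathcal K$. For other problems, A4 is vacuous.

Conditions A1–A4 depend only on the $\Sigma$-reducts of the models of $\mathcal K$ and of $\mathcal K\wedge\neg\Psi$. An optimal hypothesis must hold in the models of $\mathcal K$ that satisfy an explanation, and must fail in the models of $\mathcal K\wedge\neg\Psi$. A reduct may fall under neither case.

## 4 Bounding Optimal Hypotheses in $\mathcal{ALC}$

Fix an $\mathcal{ALC}$ problem $\langle\mathcal K,\Psi,\Sigma\rangle$ that has a fixpoint-free optimal hypothesis $\mathcal H$. We proceed in four steps.

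- **Step 1** defines approximations $W_{j,l}$ that entail the observation.
- **Step 2** shows that one of them covers all explanations.
- **Step 3** describes how a finite model can be safely rewired.
- **Step 4** uses this to bound $j$ and $l$ double-exponentially.

### 4.1 Step 1: Approximations

Let $\mathsf{Ind}$ be the set of individual names in $\mathcal K$ and $\Psi$. By adding $\top(a_0)$, we may assume that it contains some $a_0$.

We may also assume that $\Psi$ contains only concept assertions. Replace $C\sqsubseteq D$ in $\Psi$ by $(\forall v.(\neg C\sqcup D))(a_0)$. Replace $r(a,b)$ by $(\exists r.X)(a)$, adding $X(b)$ to $\mathcal K$. Here $v$ and $X$ are fresh and outside $\Sigma$, so the two classes of $\Sigma$-reducts do not change. Let $n$ be the size of the resulting problem, with abbreviations expanded.

Let $\mathsf{cl}$ contain the subconcepts of $\mathcal K$ and $\Psi$ and the concept names in $\Sigma$. The *type* $\mathsf{tp}(d)$ of an element is the set of concepts in $\mathsf{cl}$ that it satisfies. Let $\mathsf T$ be the set of types realised in models of the CIs of $\mathcal K$, so that $|\mathsf T|\le2^n$.

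Write $t\to_r t'$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{cl}$. Write $t\to_{r^-}t'$ if $t'\to_r t$. A *seed* is a map $\tau:\mathsf{Ind}\to\mathsf T$ such that

- $C\in\tau(a)$ for all $C(a)\in\mathcal K$,
- $\tau(a)\to_r\tau(b)$ for all $r(a,b)\in\mathcal K$, and
- $C\notin\tau(a)$ for some $C(a)\in\Psi$.

There are at most $2^{n^2}$ seeds.

For an interpretation $\mathcal I$ and a map $g:\Delta^{\mathcal I}\to2^{\mathsf T}$, let $\Phi^{\mathcal I}(g)(d)$ consist of the types $t$ satisfying the following.

- **F1** $t$ and $d$ agree on the concept names in $\Sigma$.
- **F2** For every $r\in\Sigma$ and every $r$-successor $d'$ of $d$, some $t'\in g(d')$ has $t\to_r t'$.
- **F3** For every $\exists r.C\in t$, there are $d'$ and $t'\in g(d')$ with $C\in t'$ and $t\to_r t'$. If $r\in\Sigma$, then $d'$ must be an $r$-successor of $d$.

Put $F^{\mathcal I}_0(d)=\mathsf T$ and $F^{\mathcal I}_{j+1}=\Phi^{\mathcal I}(F^{\mathcal I}_j)$. This sequence decreases pointwise, and $F^{\mathcal I}_\infty$ denotes its intersection. In a model of $\mathcal K$, induction gives $\mathsf{tp}(d)\in F_\infty(d)$.

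We have $t\notin F_j(d)$ iff $d$ satisfies $E^t_j$, where $E^t_0=\bot$ and
$$E^t_{j+1}=\neg t_\Sigma\ \sqcup\ \bigsqcup_{r\in\Sigma}\exists r.\mathop{\sqcap}_{t\to_r t'}E^{t'}_j\ \sqcup\ \bigsqcup_{\exists r.C\in t}\forall\hat r.\mathop{\sqcap}_{t\to_r t',\ C\in t'}E^{t'}_j .$$
Here $t_\Sigma$ is the conjunction of the $\Sigma$-literals true in $t$. The role $\hat r$ is $r$ if $r\in\Sigma$ and $\triangledown$ otherwise.

Let $R$ range over the role names in $\Sigma$ and their inverses. Define $B^{\tau,t}_{j,0}=E^t_j$ and
$$B^{\tau,t}_{j,l+1}=E^t_j\sqcup\bigsqcup_R\exists R.\Big(\big(\mathop{\sqcap}_{t\to_R t'}B^{\tau,t'}_{j,l}\big)\sqcup\bigsqcup_{a:\ t\not\to_R\tau(a)}\{a\}\Big),$$
$$W_{j,l}=\bigwedge_{\text{seeds }\tau}\ \bigvee_{a\in\mathsf{Ind}}B^{\tau,\tau(a)}_{j,l}(a).$$
These expressions become weaker as $j$ and $l$ grow.

A *pattern* in $\mathcal I$ is a finite tree with a map $\pi$ into $\mathcal I$, as follows. Each edge has a direction and a role name from $\Sigma$, and $\pi$ preserves edges. Nodes of degree at most one may be *marked* with a name $a\in\mathsf{Ind}$, and are then mapped to $a^{\mathcal I}$.

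For $j\le\infty$, a *$(\tau,j)$-solution* assigns a type $h(v)\in F_j(\pi(v))$ to every node. It must assign $\tau(a)$ to nodes marked $a$, and satisfy $h(v)\to_r h(v')$ along $r$-edges. A pattern without such a solution *$j$-refutes* $\tau$. We have:

> **(P)** $\mathcal I\models W_{j,l}$ iff every seed is $j$-refuted by a pattern all of whose nodes are within distance $l$ of one marked node.

For the forward direction, unfold $B$ into a tree, choosing one true disjunct and a witness at each step. For the converse, suppose $B^{\tau,\tau(a)}_{j,l}(a)$ fails for all $a$, and construct a solution top-down. Give an unmarked node at depth $i$ a type $t$ for which $B^{\tau,t}_{j,l-i}$ fails. The nominals in $B$ ensure that marked leaves can receive their types under $\tau$.

In a model of $\mathcal K$, every refuting pattern has a marked node, since otherwise the true types form a solution.

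**Lemma 1.** *For all $j,l,N\ge1$:*

1. *$\mathcal K\wedge W_{j,l}\models\Psi$.*
2. *$W_{N,N}$ is equivalent to a disjunction of $\mathcal{ALCOI}$ KBs over $\Sigma$ of size at most $2^{N\cdot2^{\mathrm{poly}(n)}}$.*
3. *Every model of $W_{j,l}$ satisfies an explanation, after reinterpreting individual names outside $\mathsf{Ind}$.*

*Proof.* (1) In a model of $\mathcal K\wedge\neg\Psi$, the true types give a seed and a solution of every pattern.

(2) Subconcepts $\forall\triangledown.C$ occur only positively. For a set $S$ of them, let $E[S]$ result from $E$ by replacing each outermost such subconcept by $\top$ if it is in $S$, and by $\bot$ otherwise. By monotonicity, $W=W_{N,N}$ is equivalent to
$$\bigvee_S\Big(W[S]\wedge\bigwedge_{\forall\triangledown.C\in S}\top\sqsubseteq C[S]\Big).$$
There are at most $Nn2^n$ such subconcepts, and each concept $B$ has size $2^{O(nN)}$. Distributing the conjunction over seeds gives at most $n^{2^{n^2}}$ disjuncts for each $S$.

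(3) Let $S$ contain the subconcepts $\forall\triangledown.C$ of $W_{j,l}$ and of the concepts $E^t_j$ that hold in the model. Take the CIs $\top\sqsubseteq C[S]$ for these. Write the patterns from (P) as role assertions, with fresh names for unmarked nodes. Assert $E^t_j[S]$ of a node $v$ whenever $t\notin F_j(\pi(v))$. This $\mathcal{ALC}$ KB holds in the model when the fresh names are interpreted by $\pi$. It entails $W_{j,l}$ by (P), so it is an explanation by (1). ∎

### 4.2 Step 2: Some Approximation Suffices

**Lemma 2.** *There is $k\ge1$ such that $\mathcal K\wedge\mathcal H'\models W_{k,k}$ for every explanation $\mathcal H'$.*

*Proof.* Replace all names of $\mathcal H$ outside $\mathsf{Ind}$ by $a_0$. This preserves A2, since those names can be interpreted like $a_0$. It preserves A4 for the same reason, after renaming the fresh names of an explanation apart from them. We will not use A1.

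Call an interpretation with a distinguished set of *loose* elements *padded* if the following hold.

- The names in $\mathsf{Ind}$ denote distinct elements that are not loose.
- Loose elements have only loose $\Sigma$-successors, and have at most one incoming $\Sigma$-edge.
- Let $C$ be an $\mathcal{ALC}$ concept over $\Sigma$, possibly using $\triangledown$. For $r\in\Sigma$, an element with an $r$-successor in $C$ has a loose one. If $C$ is non-empty, it contains a loose element without incoming $\Sigma$-edges.

These conditions form a first-order theory.

*Claim.* For some $k$, every padded model of $\mathcal K\wedge\mathcal H$ satisfies $W_{k,k}$.

Otherwise, compactness gives an $\omega$-saturated padded model $\mathcal I$ of $\mathcal K\wedge\mathcal H$ in which all $W_{k,k}$ fail. Since there are finitely many seeds, one seed $\tau$ witnesses all these failures. Let $G(d)$ be the set of types $t$ such that $d$ satisfies no $B^{\tau,t}_{k,k}$. Then $\tau(a)\in G(a^{\mathcal I})$ and $G(d)\subseteq F_\infty(d)$. Finiteness of $\mathsf T$ gives the following.

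- (a) If $t\in G(d)$ and $d'$ is an $R$-successor of $d$, then $t\to_R t'$ for some $t'\in G(d')$. If $d'=a^{\mathcal I}$ with $a\in\mathsf{Ind}$, then $t\to_R\tau(a)$.
- (b) Every $t\in F_\infty(d)$ satisfies F1 and F2 with $g=F_\infty$.

In F3, a single type $t'$ works for all finite stages. By padding and saturation, F3 therefore holds with $g=F_\infty$ and a loose witness $d'$. If $r\notin\Sigma$, the witness can be chosen without incoming $\Sigma$-edges.

We build an interpretation $\mathcal J$ on pairs $(d,t)$. There is an $r$-edge from $(d,t)$ to $(d',t')$ if $t\to_r t'$ and, in case $r\in\Sigma$, $(d,d')\in r^{\mathcal I}$. The domain initially contains

- $a^{\mathcal J}=(a^{\mathcal I},\tau(a))$ for $a\in\mathsf{Ind}$,
- $(d,t)$ for all other non-loose $d$ and $t\in G(d)$, and
- $(d,t)$ for loose $d$ without incoming $\Sigma$-edges and $t\in F_\infty(d)$.

Close it under $\Sigma$-edges to pairs $(d',t')$ with $d'$ loose and $t'\in F_\infty(d')$. Concept names are read off the second component.

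By induction, using the witnesses above, $(d,t)$ has type $t$. Since $\tau$ is a seed and $\mathcal I\models\mathcal K$, we get $\mathcal J\models\mathcal K\wedge\neg\Psi$.

The first projection maps the $R$-successors of $(d,t)$ onto those of $d$. For non-loose $d$, this follows from (a) and (b). For loose $d$, it follows from (b) and the fact that $(d,t)$ was reached along the only incoming $\Sigma$-edge of $d$, if there is one. The projection also respects the concept names in $\Sigma$ and the nominals from $\mathsf{Ind}$. It therefore preserves $\mathcal{ALCOI}$ concepts over $\Sigma$, and so $\mathcal J\models\mathcal H$. This contradicts A2 and proves the claim.

Now let $\mathcal I\models\mathcal K\wedge\mathcal H'$. We define a padded interpretation $\mathcal I^+$ with a map $\rho$ to $\mathcal I$. The non-loose elements are the individual names $b$ themselves, with $\rho(b)=b^{\mathcal I}$ and with the edges that hold between their images. The loose elements are the paths of $\mathcal I$ of the forms $b\,r_1d_1\cdots r_id_i$ with $i\ge1$ and $d_0r_1d_1\cdots r_id_i$ with $i\ge0$. Such a path is mapped to $d_i$ and, if $i\ge1$, is an $r_i$-successor of its prefix. Concept names are copied along $\rho$.

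The map $\rho$ is a surjective $\mathcal{ALC}$ bisimulation, and role assertions are preserved. Hence $\mathcal I^+$ is a padded model of $\mathcal K\wedge\mathcal H'$. By A4 and the claim, $\mathcal I^+\models W_{k,k}$. As $\rho$ preserves patterns and $F_k$, also $\mathcal I\models W_{k,k}$. ∎

Fix this $k$. Together with Lemma 1(3), we obtain:

> **(∗)** Every model of $\mathcal K$ that satisfies some $W_{j,l}$ satisfies $W_{k,k}$.

### 4.3 Step 3: Rewiring a Finite Model

Fix a finite model $\mathcal I$ of $\mathcal K$ and write $F_j$ for $F^{\mathcal I}_j$. We want to rewire $\mathcal I$ without changing $F_\infty$. The danger is that the reasons for eliminating a type become circular, either through named elements or through $\triangledown$. We therefore record the stages at which these matter.

Let $U_j=\bigcup_dF_j(d)$. The *state* at stage $j$ consists of $U_j$ and the sets $F_j(a^{\mathcal I})$ for $a\in\mathsf{Ind}$. It changes at most $(n+1)|\mathsf T|$ times. Let $j_1<\dots<j_{p-1}$ be the stages whose state differs from the next one. Let $j_p$ be a later stage with $F_{j_p}=F_\infty$. The *label* of $d$ is
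$$\lambda(d)=\big(\mathsf{tp}(d),F_{j_1}(d),\dots,F_{j_p}(d)\big).$$
There are at most $\Lambda=|\mathsf T|\cdot2^{|\mathsf T|((n+1)|\mathsf T|+1)}$ labels.

A *tail at $d$* is a copy of the tree of $\Sigma$-paths in $\mathcal I$ that start at $d$. It comes with the map $\pi$ that sends each path to its last element.

**Definition 2.** A *variant* of $\mathcal I$ is a $\Sigma$-interpretation $\mathcal J$ consisting of a finite *core*, which contains the named elements, and of disjoint tails, at least one at every $d\in\Delta^{\mathcal I}$. The only edges between these parts lead from the core to roots of tails. The map $\pi$ is extended to the core with $\pi(a^{\mathcal J})=a^{\mathcal I}$ for $a\in\mathsf{Ind}$. Concept names in $\Sigma$ and labels are copied along $\pi$. We require:

- **V1** $\mathcal J$ satisfies the role assertions of $\mathcal K$ over $\Sigma$.
- **V2** For $r\in\Sigma$, the $r$-successors of $v$ and those of $\pi(v)$ have the same set of labels.
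- **V3** Every directed cycle passes through some $a^{\mathcal J}$ with $a\in\mathsf{Ind}$.

**Lemma 3.** *Every variant $\mathcal J$ expands to a model of $\mathcal K$, and $F^{\mathcal J}_j=F_\infty\circ\pi$ for all sufficiently large $j$.*

*Proof.* Interpret the names outside $\Sigma$ by their preimages under $\pi$. By V2 and surjectivity, $v$ has the type of $\pi(v)$. With V1, this gives a model of $\mathcal K$.

For the same reasons, if $g(d)$ depends only on $\lambda(d)$, then
$$\Phi^{\mathcal J}(g\circ\pi)=\Phi^{\mathcal I}(g)\circ\pi.\tag{1}$$
So $F_\infty\circ\pi$ is a fixpoint of $\Phi^{\mathcal J}$, and is pointwise contained in every $F^{\mathcal J}_j$.

Tail elements with the same image have the same values under $F^{\mathcal J}_j$, and the core is finite. Hence the sequence $F^{\mathcal J}_j$ reaches a fixpoint $F^*$ after finitely many steps.

Put $j_0=-1$. We show $F^*\subseteq F_{j_i+1}\circ\pi$ by induction on $i\le p$. The case $i=0$ is trivial, and the case $i=p$ completes the proof.

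Assume the claim for $i-1$. The state is constant from stage $j_{i-1}+1$ to stage $j_i$. Hence all values of $F^*$ are subsets of $U_{j_i}$, and
$$F^*(v)\subseteq F_{j_i}(\pi(v))\tag{2}$$
holds for the elements $v$ named in $\mathsf{Ind}$.

For tail elements, induction on $j\le j_i$ gives $F^*(v)\subseteq F_j(\pi(v))$. Indeed, their successors correspond to those of their images, and $U_{j_i}\subseteq U_j$ handles F3 for $r\notin\Sigma$.

By V3, the remaining core elements can each be treated after their successors. For these, (1) gives
$$F^*(v)=\Phi^{\mathcal J}(F^*)(v)\subseteq\Phi^{\mathcal J}(F_{j_i}\circ\pi)(v)=F_{j_i+1}(\pi(v))\subseteq F_{j_i}(\pi(v)).$$
Thus (2) holds everywhere. Applying $\Phi^{\mathcal J}$ and (1) once more gives the claim for $i$. ∎

We use two operations to build variants. To *glue* finitely many marked trees, take their disjoint union with distinct nodes $a^{\mathcal J}$ for $a\in\mathsf{Ind}$. Identify each node marked $a$ with $a^{\mathcal J}$, and add the edges required by V1. To *complete* a node $v$, attach a fresh tail at $d$ by an $r$-edge, for every $r\in\Sigma$ and every $r$-successor $d$ of $\pi(v)$. We always add an isolated tail at every element of $\mathcal I$.

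### 4.4 Step 4: Pumping

Assume now that the finite model $\mathcal I$ satisfies $W_{k,k}$. Put
$$N=2n\,\Lambda^2\,|\mathsf T|^2\,2^{|\mathsf T|2^{n^2}}+1 .$$
This number is double-exponential in a polynomial of $n$ and does not depend on $\mathcal I$ or $k$.

**Lemma 4.** *Every seed $\sigma$ is $\infty$-refuted in $\mathcal I$ by a pattern $P_\sigma$ of diameter at most $N$.*

*Proof.* Well-order the patterns first by diameter and then by number of nodes, breaking ties arbitrarily. Let $P_\sigma$ be the first pattern that $\infty$-refutes $\sigma$. Let $P=P_\tau$ be the last of the patterns $P_\sigma$. Every pattern before $P$ has a $(\tau,\infty)$-solution.

Suppose $P$ has diameter greater than $N$, and let $z_1,z_2$ be the ends of a longest path. The patterns $P-z_1$ and $P-z_2$ have $(\tau,\infty)$-solutions $h_1$ and $h_2$. Root $P$ at $z_1$. For each inner node $v$ of the path, record

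- the labels of $v$ and its parent, and the role and direction of the edge between them,
- $h_1(v)$ and $h_2(v)$, and
- for each seed $\sigma$, the set of types that $v$ receives in $(\sigma,\infty)$-solutions of its subtree.

There are fewer than $N$ records, so some node $v$ and a descendant $v'$ have the same record. Repeatedly replace the subtree at $v'$ by a copy of the subtree at $v$, keeping marks and values of $\pi$. We obtain a tree $P'$ in which the neighbours $y_1$ of $z_1$ and $y_2$ of $z_2$ have distance greater than $2k$.

By the third item, $P'$ has no $(\sigma,\infty)$-solution if $P$ has none. By the second, $P'-z_1$ and $P'-z_2$ have $(\tau,\infty)$-solutions. By the first, for every $r$-edge from $x$ to $x'$ in $P'$, the element $\pi(x)$ has an $r$-successor with the label of $x'$.

Glue $P'$ and all $P_\sigma\ne P$, and complete every node. The result $\mathcal J$ is a variant. By Lemma 3, the glued trees refute all seeds in $\mathcal J$ at some finite stage. By (P) and (∗), $\mathcal J\models W_{k,k}$. So some pattern $Q$ in $\mathcal J$ of diameter at most $2k$ $k$-refutes $\tau$. We obtain a contradiction by constructing a solution of $Q$.

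Let $e_i$ be the edge between $y_i$ and $z_i$. The trees $P'-z_i$, the patterns $P_\sigma\ne P$ and all one-node patterns have $(\tau,\infty)$-solutions. Combine them, giving $z_i$ the type of its image if it is unmarked. Extend the result into the tails using F2.

This gives an assignment $g_i$ on $\mathcal J$ that agrees with $\tau$ on the named elements and respects every edge except possibly $e_i$. The edges added for V1 are respected because $\tau$ is a seed. By Lemma 3, $g_i(v)\in F^{\mathcal J}_k(v)$ for all $v$.

In $Q$, assign $\tau(a)$ to all nodes mapped to $a^{\mathcal J}$. The other nodes form connected pieces of diameter at most $2k$, which are mapped into the unnamed part of $\mathcal J$. No piece has both $y_1$ and $y_2$ in its image. On a piece that misses $y_i$, use $g_i$. This is a $(\tau,k)$-solution of $Q$. ∎

**Lemma 5.** $\mathcal I\models W_{N,N}$.

*Proof.* Otherwise, by (P), there is a seed $\tau$ such that every pattern of diameter at most $N$ has a $(\tau,N)$-solution. Glue the patterns $P_\sigma$ from Lemma 4 into a graph $A$. It has a type assignment $h$ that extends $\tau$, respects all edges, and satisfies $h(v)\in F_N(\pi(v))$.

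The sets $Q_j=\{(\lambda(d),t)\mid t\in F_j(d)\}$ decrease and have at most $\Lambda|\mathsf T|$ elements. So $Q_j=Q_{j+1}$ for some $j<N$. For each $(\ell,t)\in Q_j$, choose $d$ with $\lambda(d)=\ell$ and $t\in F_{j+1}(d)$. An *$(\ell,t)$-node* is a new node $v$ with $\pi(v)=d$ and $h(v)=t$.

We build a core in levels, maintaining $h(v)\in F_{j+1}(\pi(v))$. Level 0 consists of $A$ and one $(\ell,t)$-node for every $(\ell,t)\in Q_j$. Let $v$ be on level $i<2k$. For every $r\in\Sigma$, every $r$-successor $d'$ of $\pi(v)$ and every $t'\in F_j(d')$ with $h(v)\to_r t'$, give $v$ a new $(\lambda(d'),t')$-node on level $i+1$ as an $r$-successor. Finally, complete the nodes on level $2k$.

By F2, every successor $d'$ contributes at least one new node, so the result $\mathcal J$ is a variant. It contains the patterns $P_\sigma$. Lemma 3, (P) and (∗) therefore give $\mathcal J\models W_{k,k}$.

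On the other hand, induction on $i$ shows that $h(v)\in F^{\mathcal J}_i(v)$ for all $v$ on levels at most $2k-i$. Condition F1 is inherited from $\pi(v)$, and F2 is witnessed by $h$. Condition F3 is witnessed by a new successor if $r\in\Sigma$, and by a node on level 0 otherwise.

A pattern within distance $k$ of a marked node is mapped into the levels up to $k$. So $h$ gives it a $(\tau,k)$-solution, which contradicts (P). ∎

**Theorem 1.** *If a proper $\mathcal{ALC}$ abduction problem of size $n$ has a fixpoint-free optimal hypothesis, then it has one of size at most $2^{2^{2^{\mathrm{poly}(n)}}}$.*

*Proof.* By Lemma 5 and the finite model property, $\mathcal K\wedge W_{k,k}\models W_{N,N}$. By Lemma 2, $W_{N,N}$ satisfies A4. Since the problem is proper, it then satisfies A1. Lemma 1 gives A2, A3 and the size bound. ∎

## 5 A Matching Lower Bound

Let $n\ge2$ and $m=2^n$. Write the numbers $0,\dots,2^m-1$ as blocks of $m$ bits, least significant bit first. Let $z=z_0\cdots z_{\ell-1}$ be their concatenation, so that $\ell=m2^m$.

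We use a nondeterministic automaton that looks for an error in this counter. It tracks its position within the current block, and whether the block has so far contained only ones. It has two modes.

- In the first mode, it reads only the first block, and accepts on seeing a 1.
- In the second mode, it chooses a position in some block. It stores the position and the bit that incrementing the block would put there. At that position of the next block, it accepts if the bit differs and stops otherwise. Before this test, it cannot read to the end of a block that consists only of ones.

Its states have $O(n)$ bits. Its initial states, transitions and accepting states are described by propositional formulas $\mathsf{Init}$, $\theta$ and $\mathsf{Acc}$ of polynomial size. It has two properties.

- **N1** It accepts no prefix of $z$, and no run reads all of $z$.
- **N2** It accepts $z_0\cdots z_{i-1}(1-z_i)$ for every $i<\ell$.

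Let $\Sigma=\{A,r,s\}$, where $A$ gives the letter at an element. Tuples $\bar Q$ and $\bar Q'$ of concept names give the states before and after reading it. The KB $\mathcal K_n$ contains the following CIs, for all $i$ and $\rho\in\{r,s\}$:
$$\mathsf{Run}\sqsubseteq\theta(\bar Q,A,\bar Q')\sqcap\big(\mathsf{Acc}(\bar Q')\sqcup\exists r.\mathsf{Next}\sqcup\exists s.\mathsf{Next}\big),\qquad\mathsf{Next}\sqsubseteq\mathsf{Run},$$
$$Q'_i\sqsubseteq\forall\rho.(\neg\mathsf{Next}\sqcup Q_i),\qquad\neg Q'_i\sqsubseteq\forall\rho.(\neg\mathsf{Next}\sqcup\neg Q_i).$$
The observation is $\Psi_n=\{\neg(\mathsf{Run}\sqcap\mathsf{Init}(\bar Q))(a)\}$. Let $C_z$ be the $\mathcal{ALC}$ concept stating that, for all $i<\ell$, the end of every $\{r,s\}$-path of length $i$ carries the letter $z_i$.

**Lemma 6.** *$\{C_z(a)\}$ is an optimal hypothesis for $\langle\mathcal K_n,\Psi_n,\Sigma\rangle$.*

*Proof.* A3 is clear, and A1 holds with $\mathsf{Run}$ and $\mathsf{Next}$ empty. In a model of $\mathcal K_n\wedge\neg\Psi_n$, some path from $a$ carries an accepting or an infinite run. By N1, $C_z(a)$ fails there, which gives A2.

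For A4, suppose a model of an explanation violates $C_z(a)$. Take a shortest violating path $d_0,\dots,d_i$ from $a$. Add fresh copies $d'_1,\dots,d'_i$ with the same letters and successors as the originals. Connect $d_0,d'_1,\dots,d'_i$ by the roles of the path. By bisimulation invariance, the explanation still holds.

Put the accepting run from N2 on the new path, with $\mathsf{Next}=\{d'_1,\dots,d'_i\}$ and $\mathsf{Run}=\mathsf{Next}\cup\{d_0\}$. Each new element has a single incoming edge, so we obtain a model of $\mathcal K_n\wedge\neg\Psi_n$. This is a contradiction. ∎

It remains to show that CIs, inverse roles and nominals do not allow a much shorter hypothesis.

**Theorem 2.** *For $n\ge2$, the $\mathcal{ALC}$ problem $\langle\mathcal K_n,\Psi_n,\Sigma\rangle$ is proper, has size polynomial in $n$, and has a fixpoint-free optimal hypothesis. Every such hypothesis has size at least $2^{2^{2^n}}$.*

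*Proof.* The first part follows from Lemma 6. Let $\mathcal H$ be a fixpoint-free optimal hypothesis of size $h$.

Let $T$ be the complete binary $\{r,s\}$-tree with $\ell$ levels in which level $i$ carries $z_i$. For a leaf $w$, let $T_w$ be $T$ with the letter at $w$ flipped. Let $\mathcal I$ be the disjoint union of $T$ and all the $T_w$, with every individual name denoting the root of $T$.

Since $\mathcal I$ expands to a model of $\mathcal K_n\wedge C_z(a)$, it satisfies some disjunct of $\mathcal H$. This disjunct contains no role assertion, because the root has no loop. Writing $D(b)$ as $\{b\}\sqsubseteq D$, we can express the disjunct as a single CI $\top\sqsubseteq C$. Here $C$ has at most $h$ occurrences of nominals and at most $h$ occurrences of $A$.

The *address* of an occurrence is the sequence of roles in the restrictions above it. On $T$, each of $r,s,r^-,s^-$ is an injective partial function, and hence so is every address.

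Call a node of $T$ *anchored* if the address of some nominal leads from it to the root. Call a leaf *inspected* if the address of some occurrence of $A$ leads to it from an anchored node. There are at most $h$ anchored nodes and at most $h^2$ inspected leaves.

Suppose the leaf $w$ is not inspected, and flip its letter in the component $T$. The value of $C$ does not change at anchored nodes or in other components. At a node of $T$ that is not anchored, $C$ now has the same value as at the corresponding node of the unnamed component $T_w$. So $\top\sqsubseteq C$ still holds. But by N2, the new interpretation expands to a model of $\mathcal K_n\wedge\neg\Psi_n$, contradicting A2.

Hence $h^2\ge2^{\ell-1}$. As $m\ge4$, this gives $h\ge2^{2^m}$. ∎

## 6 Optimal Hypotheses Beyond $\mathcal{ALC}$

The proof of Lemma 2 relies on attaching unravelled copies to a model without violating $\mathcal K$. In more expressive DLs, $\mathcal K$ can tell such copies apart while explanations cannot. We use this to hide a colouring from all explanations, again in four steps.

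- **Step 1** introduces an undecidable problem about filling triangles.
- **Step 2** encodes it as an abduction problem.
- **Step 3** turns a filling into a fixpoint-free optimal hypothesis.
- **Step 4** turns a small optimal hypothesis into a small filling.

### 6.1 Step 1: Triangle Problems

A *triangle problem* consists of a finite simplicial complex $X$ of dimension at most 2 on vertices $1,\dots,m$, where $m\ge3$, and subcomplexes $X_1,X_2,X_3$ with no vertex common to all three. Let
$$\triangle=\{x\in\mathbb R^3_{\ge0}\mid x_1+x_2+x_3=1\}.$$
A *filling* is a continuous map $\varphi$ from $\triangle$ to the geometric realisation $|X|$ such that $x_i=0$ implies $\varphi(x)\in|X_i|$.

The next lemma is the argument behind the undecidability of loop agreement (Herlihy and Rajsbaum 1997; Gafni and Koutsoupias 1999). Fix a finitely presented group with undecidable word problem.

**Lemma 7.** *From a non-empty word $w$, one can compute a triangle problem that has a filling iff $w=1$ in the group.*

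*Proof.* Triangulate the presentation complex. The word $w$ gives a closed edge path $\gamma_0,\dots,\gamma_{l-1}$ with $l\ge3$, which is contractible iff $w=1$. Add new vertices $y_0,\dots,y_{l-1}$ and the triangles $\{y_i,y_{i+1},\gamma_{i+1}\}$ and $\{y_i,\gamma_i,\gamma_{i+1}\}$, with indices modulo $l$. The resulting complex $X$ collapses onto the old one, and the simple cycle through the $y_i$ is homotopic to the path.

Split this cycle into three consecutive arcs $X_1,X_2,X_3$, each with at least one edge. A contraction of the cycle gives a filling. Conversely, a filling maps each side of $\triangle$ to a path within the corresponding arc between its two ends. It thus maps the boundary to a loop homotopic to the cycle, which is therefore contractible. ∎

### 6.2 Step 2: Hiding a Colouring

Let $\Sigma$ consist of the concept names $S_1,S_2,S_3$ and the role names $u,e,f,s,s'$. The $\mathcal{ALC}$ KB $\mathcal K_0$ contains, for $i=1,2,3$,
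$$S_i\sqcup\exists e.R_i\sqsubseteq R_i,\qquad R_i\sqsubseteq\forall e.R_i,$$
$$\top\sqsubseteq\exists f.\top\sqcap\exists s.\top\sqcap\exists s'.\top\sqcap\forall s.Z\sqcap\forall s'.Z,$$
$$Z\sqsubseteq\neg S_1\sqcap\neg S_2\sqcap\neg S_3\sqcap\forall u.\bot\sqcap\forall e.\bot\sqcap\forall f.Z.$$
The first line puts into $R_i$ everything that is connected to $S_i$ by $e$-edges. The other two make all elements of $Z$ bisimilar over $\Sigma$.

For each DL $\mathcal L$ below, $\mathcal K_{\mathcal L}$ extends $\mathcal K_0$ by axioms about a concept name $M$.

- For $\mathcal{ALCI}$, add $M\equiv\exists s.\exists s'^-.\top$.
- For $\mathcal{ALCO}$, add $M\equiv\exists s.\{o\}$ and $Z(o)$.
- For $\mathcal{ALCH}$, add
$$p\sqsubseteq s,\quad p\sqsubseteq s',\quad M\sqsubseteq\exists p.\top,\quad\exists s.M\sqsubseteq M,\quad\top\sqsubseteq\forall s'.M.$$
Also add $(\exists v.(\exists r.Y_{rr'}\sqcap\forall r'.\neg Y_{rr'}))(a)$ for all distinct role names $r,r'\in\Sigma$. These assertions exclude all non-trivial role inclusions over $\Sigma$.

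The $\mathcal{ALCH}$ axioms entail $M\equiv\exists s.\exists s'^-.\top$. So in each case, $\mathcal K_{\mathcal L}\models M\equiv\beta$ for a fixed $\mathcal{ALCOI}$ concept $\beta$ over $\Sigma$.

A *base* is a model $\mathcal I$ of $\mathcal K_0$ with two additional requirements. For $\mathcal{ALCO}$, it satisfies $Z(o)$. For $\mathcal{ALCH}$, the relations $u^{\mathcal I}$ and $e^{\mathcal I}$ are incomparable. Every model of $\mathcal K_{\mathcal L}$ is a base.

Given a base $\mathcal I$ and a *colouring* $c:\Delta^{\mathcal I}\to\{1,\dots,m\}$, we define $\mathcal I^c$ on $\Delta^{\mathcal I}\times\{0,\dots,m\}$. The second component is the *layer*.

- Every individual name $b$ denotes $(b^{\mathcal I},0)$, and $M$ is layer 0.
- $S_i$, $R_i$, $Z$, $u$ and $e$ are copied to each layer.
- Each $f$-edge $(d,d')$ gives $f$-edges from $(d,0)$ to $(d',0)$ and to $(d',c(d))$. For $j\ge1$, it gives an $f$-edge from $(d,j)$ to $(d',j-1)$.
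- Every element has $s'$-edges to all of $Z^{\mathcal I}\times\{0\}$.
- Elements of layer 0 have $s$-edges to all of $Z^{\mathcal I}\times\{0\}$. All other elements have $s$-edges to all of $Z^{\mathcal I}\times\{1\}$.

To read off the colours, put $D_0=M$ and $D_{j+1}=\neg M\sqcap\exists f.D_j$. For $1\le j\le m$, put
$$\mathsf{Col}_j=\exists f.D_j\sqcap\mathop{\sqcap}_{1\le i<j}\neg\exists f.D_i .$$
These concepts are pairwise disjoint in every interpretation.

**Lemma 8.** *Let $\mathcal I$ be a base and $c$ a colouring.*

1. *$\mathcal I^c$ expands to a model of $\mathcal K_{\mathcal L}$.*
2. *$(d,0)$ satisfies $\mathsf{Col}_j$ iff $c(d)=j$.*
3. *Every $\mathcal{ALC}$ KB over $\Sigma$ that holds in $\mathcal I$ holds in $\mathcal I^c$. If $\mathcal I\models\mathcal K_{\mathcal{ALCH}}$, the same is true of $\mathcal{ALCH}$ KBs.*

*Proof.* (1) The axioms of $\mathcal K_0$ hold by construction. Exactly the elements of layer 0 have an $s$-successor with an $s'$-predecessor. For $\mathcal{ALCO}$, exactly these elements have an $s$-edge to $o$.

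For $\mathcal{ALCH}$, interpret $p$ as $s\cap s'$. This satisfies the five displayed axioms. Each of $u,e,f,s,s'$ has edges leaving layer 3, and these end in layers $3,3,2,1,0$, respectively. As $u$ and $e$ are incomparable, no role of $\Sigma$ is contained in another. Let $Y_{rr'}$ contain only the end of one $r$-edge that is not an $r'$-edge, and let $v$ be the total relation.

(2) By induction, $D_j$ holds exactly on layer $j$. The $f$-successors of $(d,0)$ lie in layers $0$ and $c(d)$, and both layers occur.

(3) Relate $(d,j)$ to $d$, and relate $(z,j)$ to $z'$ for all $z,z'\in Z^{\mathcal I}$. By the last two lines of $\mathcal K_0$, this is a bisimulation over $\Sigma$. It covers all of $\mathcal I^c$, so CIs and concept assertions are preserved. Role assertions are preserved because layer 0 contains every $\Sigma$-edge of $\mathcal I$. Finally, a model of $\mathcal K_{\mathcal{ALCH}}$ satisfies only trivial role inclusions over $\Sigma$. ∎

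Now fix a triangle problem. A colouring is *valid at $d$* if some simplex $\sigma\in X$ contains the colours of $d$ and of all its $e$-successors, and belongs to $X_i$ whenever $d$ is in $S_i$. With $\mathsf{Col}_\sigma=\bigsqcup_{j\in\sigma}\mathsf{Col}_j$, put
$$\mathsf{Ok}=\bigsqcup_{\sigma\in X}\Big(\mathsf{Col}_\sigma\sqcap\forall e.\mathsf{Col}_\sigma\sqcap\mathop{\sqcap}_{i:\ \sigma\notin X_i}\neg S_i\Big).$$
By Lemma 8(2), $(d,0)$ satisfies $\mathsf{Ok}$ in $\mathcal I^c$ iff $c$ is valid at $d$. The observation is
$$\Psi=\big\{\big(\exists u.(R_1\sqcap R_2\sqcap R_3)\sqcap\exists u.\neg\mathsf{Ok}\big)(a)\big\}.$$

Let $\mathsf{Near}^0_i=\bot$ and $\mathsf{Near}^{k+1}_i=S_i\sqcup\exists e.\mathsf{Near}^k_i\sqcup\exists e^-.\mathsf{Near}^k_i$. Thus $\mathsf{Near}^k_i$ holds at the elements whose distance from $S_i$ in the undirected $e$-graph is less than $k$. Let $\mathsf{Near}^\infty_i$ be the corresponding least fixpoint concept. For $1\le k\le\infty$, put
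$$\mathcal H_k=\big(\exists u.(\mathsf{Near}^k_1\sqcap\mathsf{Near}^k_2\sqcap\mathsf{Near}^k_3)\sqcap\exists u.\neg\mathsf{Ok}[M\mapsto\beta]\big)(a).$$

We also need a supply of models. Let $G$ be a finite structure over $e,S_1,S_2,S_3$ with at least one edge. Add two elements $a$ and $z$. Add $u$-edges from $a$ to all of $G$, and $f$-, $s$- and $s'$-edges from every element to $z$. Interpret $Z$ as $\{z\}$ and $R_i$ as $\mathsf{Near}^\infty_i$, and let all individual names other than $a$ denote $z$. This is a base. We write $G^\sharp$ for the model of $\mathcal K_{\mathcal L}$ that Lemma 8 gives for the constant colouring 1.

**Lemma 9.** *The problem $\langle\mathcal K_{\mathcal L},\Psi,\Sigma\rangle$ is proper, every $\mathcal H_k$ satisfies A1–A3, and $\mathcal H_\infty$ is optimal.*

*Proof.* A2 and A3 are immediate. The KB $\{u(a,b),S_1(b),S_2(b),S_3(b)\}$ entails every $\mathcal H_k$, because no simplex lies in all three $X_i$. It holds in a suitable $G^\sharp$ after reinterpreting $b$. This gives properness and A1.

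For A4, take a model of $\mathcal K_{\mathcal L}$ and of an explanation. Reinterpret each $R_i$ as $\mathsf{Near}^\infty_i$. The result is still a model of both, so it satisfies $\Psi$ and hence $\mathcal H_\infty$. Its $\Sigma$-reduct is that of the original model. ∎

### 6.3 Step 3: From Fillings to Hypotheses

The distances from $S_1$, $S_2$ and $S_3$ place each element in $\triangle$. If one of these distances is large, neighbouring elements are placed close together. A filling then yields a valid colouring.

**Lemma 10.** *If there is a filling, then $\mathcal H_k$ is optimal for some finite $k$.*

*Proof.* Let $\varphi$ be a filling, and let $\|\cdot\|$ be the $\ell_1$-norm. By uniform continuity, there is $k\ge2$ with the following property: if $\|x-x'\|\le6/k$, then the barycentric coordinates of $\varphi(x)$ and $\varphi(x')$ differ by less than $1/3$ at every vertex.

Let $\mathcal I\models\mathcal K_{\mathcal L}\wedge\mathcal H'$ for an explanation $\mathcal H'$. Since $\mathcal I\models\Psi$, the second conjunct of $\mathcal H_k$ holds. Suppose the first one fails.

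Let $\delta_i(d)$ be the minimum of $k$ and the distance of $d$ from $S_i$. Then $\delta=(\delta_1,\delta_2,\delta_3)$ satisfies $\|\delta(d)\|\ge k$ for every $u$-successor $d$ of $a$.

If $\delta(d)\ne0$, put $x(d)=\delta(d)/\|\delta(d)\|$, and let $c(d)$ be a vertex with maximal coordinate in $\varphi(x(d))$. This coordinate is at least $1/3$. Colour the remaining elements arbitrarily.

Let $d$ be a $u$-successor of $a$, and let $\sigma$ be the simplex of the vertices with positive coordinate in $\varphi(x(d))$. Then $c(d)\in\sigma$. An $e$-successor $d'$ of $d$ has $|\delta_i(d)-\delta_i(d')|\le1$ for all $i$. So $\delta(d')\ne0$ and
$$\|x(d)-x(d')\|\le\frac{2\,\|\delta(d)-\delta(d')\|}{\|\delta(d)\|}\le\frac6k .$$
Hence $c(d')\in\sigma$. If $d$ is in $S_i$, then $x(d)_i=0$, and so $\sigma\in X_i$.

Thus $c$ is valid at all $u$-successors of $a$. By Lemma 8, $\mathcal I^c$ expands to a model of $\mathcal K_{\mathcal L}\wedge\mathcal H'\wedge(\forall u.\mathsf{Ok})(a)$. This contradicts $\mathcal K_{\mathcal L}\wedge\mathcal H'\models\Psi$. ∎

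### 6.4 Step 4: From Hypotheses to Fillings

Let $T_N$ be the triangular grid on $\{x\in\mathbb N^3\mid x_1+x_2+x_3=N\}$. It has $e$-edges in both directions between nodes at $\ell_1$-distance 2, and $S_i$ holds where $x_i=0$.

A colouring of $T_N$ that is valid everywhere gives a filling. Indeed, it maps each small triangle into a simplex of $X$, and each small edge on side $i$ into a simplex of $X_i$. It can therefore be extended linearly.

**Lemma 11.** *If a first-order sentence $\mathcal H$ of quantifier rank at most $q$ is an optimal hypothesis, then $T_N$ with $N=3^{q+2}$ has a colouring that is valid everywhere.*

*Proof.* Suppose there is no such colouring. Let $\mathcal H'$ list the facts of $T_N$, using names for the nodes that occur in none of $\mathcal K_{\mathcal L}$, $\Psi$ and $\mathcal H$. Add $u(a,x)$ for every node $x$.

In a model of $\mathcal K_{\mathcal L}\wedge\mathcal H'$, all nodes satisfy $R_1\sqcap R_2\sqcap R_3$. Some node violates $\mathsf{Ok}$, since otherwise the disjoint concepts $\mathsf{Col}_j$ would define a valid colouring. So $\mathcal H'$ is an explanation.

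Let $T^i$ be $T_N$ with $S_i$ made empty. Let $G_0$ be the disjoint union of many copies of each of $T^1,T^2,T^3$. Let $G_1$ be the disjoint union of $G_0$ and $T_N$.

Every node $x$ of $T_N$ has a coordinate $x_i\ge N/3>3^q$. Its ball of radius $3^q$ avoids $S_i$, and so also occurs in $T^i$. With enough copies, Hanf's theorem shows that $G_0$ and $G_1$ agree on sentences of quantifier rank at most $q$.

The same holds for the $\Sigma$-reducts of $G_0^\sharp$ and $G_1^\sharp$. In the Ehrenfeucht–Fraïssé game, Duplicator keeps the layer, answers $a$ and $z$ by themselves, and otherwise follows her strategy for $G_0$ and $G_1$.

The model $G_1^\sharp$ satisfies $\mathcal H'$ once the new names are reinterpreted, so it satisfies $\mathcal H$ by A4. Hence $G_0^\sharp\models\mathcal K_{\mathcal L}\wedge\mathcal H$. But $R_1\sqcap R_2\sqcap R_3$ is empty in $G_0^\sharp$, which contradicts A2. ∎

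Let $\Psi_w$ be the observation for the triangle problem that Lemma 7 assigns to $w$. It is a single $\mathcal{ALC}$ assertion and is computable from $w$.

**Theorem 3.** *Let $\mathcal L\in\{\mathcal{ALCH},\mathcal{ALCI},\mathcal{ALCO}\}$. For the fixed KB $\mathcal K_{\mathcal L}$ and the fixed signature $\Sigma$, the problems $\mathfrak P_w=\langle\mathcal K_{\mathcal L},\Psi_w,\Sigma\rangle$ have the following properties, where A4 ranges over $\mathcal{ALC}$ KBs.*

1. *Each $\mathfrak P_w$ is proper and has an optimal hypothesis that is a single $\mathcal{ALCOI}\mu$ assertion of size $O(|\Psi_w|)$.*
2. *It is undecidable whether $\mathfrak P_w$ has a fixpoint-free optimal hypothesis.*
3. *For every computable function $g$, some $\mathfrak P_w$ has a fixpoint-free optimal hypothesis, but none of size at most $g(|\Psi_w|)$. It does not even have an optimal first-order hypothesis of quantifier rank at most $g(|\Psi_w|)$.*

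*For $\mathcal L=\mathcal{ALCH}$, the same holds if A4 ranges over $\mathcal{ALCH}$ KBs.*

*Proof.* Item 1 is Lemma 9.

A fixpoint-free hypothesis translates into a first-order sentence whose quantifier rank is at most its size. By Lemmas 7, 10 and 11, $\mathfrak P_w$ therefore has a fixpoint-free optimal hypothesis iff $w=1$. This gives Item 2.

Suppose Item 3 fails for $g$, and put $N=3^{g(|\Psi_w|)+2}$. If $w=1$, then Lemmas 10 and 11 give a colouring of $T_N$ that is valid everywhere. Conversely, such a colouring gives a filling, and so $w=1$. Searching through the finitely many colourings would decide the word problem.

For the last statement, the proofs of Lemmas 9 and 10 also cover explanations in $\mathcal{ALCH}$, by Lemma 8(3). Lemma 11 remains true when A4 is strengthened. ∎

## 7 Conclusion

For proper $\mathcal{ALC}$ problems, fixpoint-free optimal hypotheses have triple-exponential size in the worst case whenever they exist. This confirms the conjecture of Koopmann et al. (2020) and adds the matching upper bound. With two role inclusions, one inverse role or one nominal in the background knowledge, no computable bound remains. For these DLs, no terminating method can return a fixpoint-free optimal hypothesis whenever there is one and report failure otherwise.

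Two questions remain. For $\mathcal{ALCI}$ and $\mathcal{ALCO}$, we kept A4 as it is in Definition 1. Our construction does not apply if explanations may themselves use inverse roles or nominals, respectively, because they can then read the colouring. For $\mathcal{ALC}$, we have not determined the complexity of deciding whether a fixpoint-free optimal hypothesis exists.
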